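\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}

\title{Which curves are robust mean-variance frontiers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The robust mean-variance frontier of Gotoh, Kim and Lim records the mean and variance of the reward along the solutions of a distributionally robust problem as the robustness parameter $\delta$ grows. Its shape is understood near $\delta=0$. We ask which curves can occur. For relative entropy and smooth, strongly concave, nondegenerate problems we give an exact answer: apart from two evident inequalities, the known expansion at $\delta=0$ is the only restriction. On any bounded range of $\delta$, every smooth curve that obeys these conditions is the frontier of a problem with four scenarios, and three scenarios do not suffice. For every smooth $\phi$-divergence, a scaled copy of any smooth plane curve occurs as an arc of a frontier, and no nontrivial function of the reward is monotone in $\delta$ for all problems. We then determine when a larger uncertainty set always gives a more conservative decision. This happens exactly when the sets are dilations of one another about the nominal distribution. Among families that grow to the full worst case, only contamination sets qualify.
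\end{abstract}

\maketitle

\section{Introduction}

Distributionally robust optimization (DRO) replaces the expected reward under a nominal distribution by its worst case over nearby distributions. A parameter $\delta\ge0$ sets how far the adversary may move, so a DRO model produces a path of decisions that starts at the nominal optimizer.

Gotoh, Kim and Lim \cite{GKL} propose to select $\delta$ by plotting the mean and variance of the reward along this path. They call the plot the robust mean-variance frontier, and they show that it starts in a favorable direction. In the large-sample limit, the variance falls at first order in $\delta$ and the mean only at second order. In their experiments the benefit then diminishes as $\delta$ grows, although they note that their theory does not reach that far. The goal of this paper is to determine which curves can be frontiers, and which DRO models force the curve to be a frontier in the usual sense.

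\subsection*{Summary of contributions}

\begin{enumerate}
\item {\bf All frontiers for relative entropy.}
A pair of functions $(\mu,v)$ on $[0,b]$ is the frontier of a nondegenerate problem if and only if it is smooth and
\[
\mu'(0)=0,\qquad v'(0)=2\mu''(0)<0,\qquad v>0,\qquad \mu(\delta)<\mu(0)\ \text{ for }\delta>0.
\]
The curve is attained exactly, with its parametrization, by a problem with four scenarios. The number four is optimal (Theorem \ref{thm:main}).

\item {\bf No smooth divergence restricts the shape.}
For every smooth $\phi$ and every nominal distribution with at least four atoms, any smooth plane curve is an arc of a frontier after translation and scaling (Theorem \ref{thm:arc}). Replacing the variance by another index does not help. An index that is monotone along all solution paths takes a single value on all nonconstant reward profiles (Theorem \ref{thm:noindex}).

\item {\bf The models that have a true frontier.}
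For nested convex uncertainty sets, the nominal mean is monotone for all problems if and only if the sets are dilations about the nominal distribution. The same condition characterizes exact Pareto optimality for the mean and a measure of spread. With finitely many scenarios, the variance is monotone only for $\chi^2$ ellipsoids contained in the simplex (Theorem \ref{thm:rigid}).
\end{enumerate}

\subsection*{Other related literature}

The link between small $\phi$-divergence perturbations and the variance is developed in \cite{DN,GKL18,Lam}. Closest to this paper is \cite{GKL25}, which treats general uncertainty sets. It shows that DRO solutions are nearly Pareto optimal for the mean and the worst-case sensitivity, and it observes that they are exactly so for mixtures of the nominal distribution with a CVaR set. Mixtures with a general set are studied by Tsang and Shehadeh \cite{TS} and go back to Huber \cite{Huber}. That mixtures give an ordered trade-off is elementary. What we add is the converse.

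In machine learning, the relative entropy model is known as tilted empirical risk minimization. Li, Beirami, Sanjabi and Smith \cite{TERM} study its trade-off and variance reduction properties for rewards of the form $x\cdot Y-c(x)$. All problems constructed below have this form.

Economists have long known that greater aversion to risk \cite{Ross} or to ambiguity \cite{Gollier} need not produce a safer portfolio, and Ross gives a stronger ordering of utility functions that restores the expected comparison. We therefore do not claim the mere failure of monotonicity as new. Theorem \ref{thm:rigid} can be read as an analogue of Ross's ordering for sets of distributions. Theorem \ref{thm:main} is in the spirit of the Sonnenschein--Mantel--Debreu theorem on excess demand \cite{Debreu}. We know of no earlier description of the attainable frontiers.

Our tool for building a problem from prescribed solutions is not new in substance. It combines Afriat's envelope construction \cite{Afriat} with a smoothing argument of the kind used by Ghomi \cite{Ghomi}. Bolte and Pauwels \cite{BP} use smooth convex interpolation to build other pathological optimization paths. The work here lies in finding a path of rewards to which the tool applies.

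\subsection*{Notation}

We write $q\cdot r$ for the inner product, $q\circ r$ for the componentwise product and $\one$ for the vector of ones. Smooth means $C^\infty$, and a dot or prime denotes a derivative. The constant $C$ may change from line to line.

\subsection*{Outline of the paper}

Section \ref{sec:model} introduces the model. Sections \ref{sec:KL} and \ref{sec:phi} describe the attainable frontiers, and Section \ref{sec:mono} treats monotonicity. Section \ref{sec:cal} discusses calibration, Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Robust optimization and its frontier}\label{sec:model}

Let $f(x,Y)$ be the reward of a decision $x\in\R^d$, where $Y$ has nominal distribution $\PP$ on a compact metric space $\cY$. We call the function $f(x,\cdot)$ the \emph{reward profile} of $x$. A \emph{problem} is a reward function, in any dimension $d$, that satisfies the following assumption.

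\begin{assumption}\label{ass:f}
The function $f$ is continuous, each $f(\cdot,y)$ is smooth, and $\nabla_x^2f\preceq-\lambda I$ for some $\lambda>0$.
\end{assumption}

For $\phi$-divergence models we take $\cY=\{1,\dots,m\}$. Then $\PP$ is a positive probability vector $p$, which may be a population or an empirical distribution, and profiles are vectors $r\in\R^m$.

\begin{assumption}\label{ass:phi}
The function $\phi$ is closed and convex on $[0,\infty)$ and smooth on $(0,\infty)$, with $\phi''>0$ and $\phi(1)=\phi'(1)=0$.
\end{assumption}

The robust objective is $U_0(r)=p\cdot r$ for $\delta=0$ and
\begin{equation}\label{eq:U}
U_\delta(r)=\min_{q\ge0,\ q\cdot\one=1}\Big\{q\cdot r+\frac1\delta\sum_ip_i\phi(q_i/p_i)\Big\}
\end{equation}
for $\delta>0$. The minimizer $q(\delta,r)$ is unique and equals $\nabla U_\delta(r)$, and we put $q(0,r)=p$. The function $x\mapsto U_\delta(f(x,\cdot))$ is strongly concave, so it has a unique maximizer $x^\star(\delta)$. The \emph{frontier} is the curve
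\[
\mu(\delta)=\E_\PP[f(x^\star(\delta),Y)],\qquad v(\delta)=\mathbb V_\PP[f(x^\star(\delta),Y)].
\]
This is the population frontier of \cite{GKL}. We return to its out-of-sample and bootstrap versions in Section \ref{sec:cal}.

\subsection*{Problems with prescribed solutions}

Concavity of $U_\delta$ gives a test for optimality:
\begin{equation}\label{eq:opt}
\text{if $q\in\partial U_\delta(f(x,\cdot))$ and $x$ maximizes $\textstyle\sum_iq_if(\cdot,i)$, then $x=x^\star(\delta)$.}
\end{equation}
The next result, proved in Appendix \ref{app:real}, lets us work with profiles and forget about decisions.

\begin{proposition}\label{prop:real}
Let $J\subset\R$ be a compact interval or a finite set. Let $r,q:J\to\R^m$ be smooth, with $q(t)\cdot\one=1$, and suppose that for some $\eta>0$
\begin{equation}\label{eq:support}
q(t)\cdot\big(r(t)-r(s)\big)\ge\eta\,(t-s)^2,\qquad s,t\in J.
\end{equation}
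Then there are a smooth strongly convex function $c$ on $\R^{m-1}$ and points $x(t)$ such that the problem
\begin{equation}\label{eq:form}
f(x,i)=x_i-c(x)\quad(i<m),\qquad f(x,m)=-c(x)
\end{equation}
has $f(x(t),\cdot)=r(t)$, and $x(t)$ maximizes $\sum_iq_i(t)f(\cdot,i)$, for all $t\in J$.
\end{proposition}

One can read \eqref{eq:form} as an investment problem with linear payoffs and a known convex cost.

\section{Attainable frontiers: Relative entropy}\label{sec:KL}

Let $\phi(z)=z\log z-z+1$, the divergence used in the three applications of \cite{GKL}. Then $q_i(\delta,r)$ is proportional to $p_ie^{-\delta r_i}$, and $x^\star(\delta)$ solves
\begin{equation}\label{eq:foc}
\sum_ip_ie^{-\delta f(x,i)}\nabla_xf(x,i)=0.
\end{equation}
The Jacobian in $x$ is negative definite, so $x^\star$ is smooth on $[0,\infty)$. Let $H=\E_\PP[\nabla^2_xf]$ and $\beta=\mathrm{Cov}_\PP[\nabla_xf,f]$, both evaluated at $x^\star(0)$. Differentiating \eqref{eq:foc} gives $\dot x^\star(0)=H^{-1}\beta$. This yields the expansion of \cite[Section 5.3]{GKL}:
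\begin{equation}\label{eq:local}
\mu'(0)=0,\qquad v'(0)=2\mu''(0)=2\,\beta\cdot H^{-1}\beta.
\end{equation}
Call a problem \emph{nondegenerate} on $[0,b]$ if $\beta\ne0$ and $x^\star(\delta)\neq x^\star(0)$ for $0<\delta\le b$. In words, the path leaves the nominal solution at positive speed and does not return to it.

\begin{theorem}\label{thm:main}
Let $\phi$ be relative entropy and $b>0$. For functions $\mu,v:[0,b]\to\R$ the following are equivalent.
\begin{enumerate}
\item[(i)] $(\mu,v)$ is the frontier of a nondegenerate problem, for some $m$ and $p$.
\item[(ii)] The functions are smooth, $\mu'(0)=0$, $v'(0)=2\mu''(0)<0$, $v>0$ on $[0,b]$, and $\mu<\mu(0)$ on $(0,b]$.
\item[(iii)] $(\mu,v)$ is the frontier of a nondegenerate problem of the form \eqref{eq:form} with $m=4$, for some $p$.
\end{enumerate}
Some pairs that satisfy {\rm(ii)} are not the frontier of any problem with $m\le3$.
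\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Assume (i). The conditions at $0$ follow from \eqref{eq:local}, and $\mu(\delta)<\mu(0)$ because the nominal maximizer is unique. If $v(\delta)=0$, the profile is constant and \eqref{eq:foc} gives $x^\star(\delta)=x^\star(0)$. Then $\beta=0$, which is excluded. This proves (ii).

Assume (ii). Appendix \ref{app:main} constructs a positive probability vector $p\in\R^4$ and a smooth path $r:[0,b]\to\R^4$ with mean $\mu(t)$ and variance $v(t)$, such that \eqref{eq:support} holds with $q(t)=q(t,r(t))$. Proposition \ref{prop:real} and \eqref{eq:opt} then give a problem whose optimal profile at $\delta$ is $r(\delta)$. It is nondegenerate because $v'(0)\neq0$ and $\mu(\delta)<\mu(0)$.

For the last claim, take a pair satisfying (ii) with $\mu'(\delta)=0$ and $v'(\delta)<0$ at some $\delta\in(0,b)$. Suppose it is the frontier of a problem with optimal profiles $r(\cdot)$, and put
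\[
g(t)=\sum_ip_i\,\dot r_i(\delta)\,e^{-tr_i(\delta)}.
\]
Then $g(0)=\mu'(\delta)=0$ and $g'(0)=-v'(\delta)/2>0$, while $g(\delta)=0$ by \eqref{eq:foc}. Differentiate \eqref{eq:foc} and take the inner product with $\dot x^\star(\delta)\ne0$. This gives
\[
g'(\delta)=\sum_ip_ie^{-\delta r_i}\big(\delta\dot r_i^2-\dot x^\star\cdot\nabla_x^2f(x^\star,i)\,\dot x^\star\big)>0.
\]
Hence $g$ has a third zero in $(0,\delta)$. A nonzero sum of $m$ real exponentials has at most $m-1$ real zeros, so $m\ge4$.
\end{proof}

The construction uses two ordinary scenarios and two rare losses. A loss of size $N$ and probability $N^{-5/2}$ contributes almost nothing to the mean and variance, yet it dominates the third moment. The ordinary scenarios are therefore free to draw the prescribed curve, while the rare ones determine what the adversary does. The delicate region is near $\delta=0$, before the rare losses take over. This is where \eqref{eq:local} is needed.

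\section{Attainable frontiers: General $\phi$-divergences}\label{sec:phi}

Theorem \ref{thm:main} does not hold verbatim for every $\phi$. For $\phi(z)=(z-1)^2/2$, dropping the constraint $q\ge0$ in \eqref{eq:U} shows that $\mu(\delta)\ge\mu(s)-\delta v(s)/2$ for all $s$. Calibration, however, depends on the shape of the frontier and not on its scale \cite[Section 7.1]{GKL}. We now show that no divergence restricts the shape of an arc, even when there are no rare scenarios. We need the following fact, proved in Appendix \ref{app:ind}.

\begin{lemma}\label{lem:ind}
Suppose Assumption \ref{ass:phi} holds, $m=4$ and $\delta_0>0$. There is a profile $r^0$ such that $q(\delta,r)$ is smooth near $(\delta_0,r^0)$ and the vectors $p$, $p\circ r^0$, $q(\delta_0,r^0)$ and $\partial_\delta q(\delta_0,r^0)$ are linearly independent.
\end{lemma}

\begin{theorem}\label{thm:arc}
Suppose Assumption \ref{ass:phi} holds, and fix $m\ge4$, $p$ and $\delta_0>0$. There is a point $(\mu_0,v_0)$ with the following property. For every smooth $\gamma:[0,1]\to\R^2$ with $\gamma(0)=0$ and every sufficiently small $\tau>0$, some problem has
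\[
(\mu,v)(\delta_0+\tau u)=(\mu_0,v_0)+\tau^2\gamma(u),\qquad0\le u\le1.
\]
\end{theorem}

\begin{proof}
By Jensen's inequality, scenarios with a common reward act as one scenario in \eqref{eq:U}. So we may assume $m=4$. Let $(\mu_0,v_0)$ be the mean and variance of $r^0$. For $t=\delta_0+\tau u$, define $r(t)$ by $r(\delta_0)=r^0$ and
\[
p\cdot\dot r=\tau\gamma_1'(u),\qquad
2\big(p\circ r-(p\cdot r)p\big)\cdot\dot r=\tau\gamma_2'(u),\qquad
q(t,r)\cdot\dot r=0,\qquad
\partial_\delta q(t,r)\cdot\dot r=\tau.
\]
By Lemma \ref{lem:ind} these equations determine $\dot r$ smoothly near $(\delta_0,r^0)$, with $|\dot r|\le C\tau$. For small $\tau$ the solution therefore exists on $[\delta_0,\delta_0+\tau]$. The first two equations give the required mean and variance.

Put $q(t)=q(t,r(t))$. For all $t_1,t_2$ in the interval we have $\dot q(t_2)=\partial_\delta q(t_1,r(t_1))+O(\tau)$, so $\dot q(t_2)\cdot\dot r(t_1)=\tau+O(\tau^2)\ge\tau/2$. Since $q\cdot\dot r=0$,
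\[
q(t)\cdot\big(r(t)-r(s)\big)=\int_s^t\!\int_{t_1}^t\dot q(t_2)\cdot\dot r(t_1)\,dt_2\,dt_1\ge\frac\tau4(t-s)^2.
\]
Now apply Proposition \ref{prop:real} and \eqref{eq:opt}.
\end{proof}

\section{Monotonicity of robust solutions}\label{sec:mono}

\subsection{Preliminaries}

It could still be that solutions become more conservative with $\delta$, and that the mean and variance fail to detect this. To test this, let an \emph{index} be any real function $S$ of the reward profile. We assume neither continuity nor law invariance. For a given model and nominal distribution, call $S$ \emph{monotone} if $S(f(x^\star(\delta),\cdot))$ is nonincreasing in $\delta$ for every problem.

The next lemma applies both to \eqref{eq:U} and to worst-case expectations over uncertainty sets, with $U_0=\E_\PP$. Fix a finite-dimensional space $V\subset C(\cY)$ that contains the constants, and restrict all objectives to $V$. Choose a basis $g_1,\dots,g_m$ with $\sum_ig_i=1$. In these coordinates the constant function $1$ is $\one$, every supergradient $q$ of $U_\delta$ satisfies $q\cdot\one=1$, and \eqref{eq:form} is the problem
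\[
f(x,y)=\sum_{i<m}x_ig_i(y)-c(x).
\]
We continue to write $p$ for the functional $\E_\PP$. Proposition \ref{prop:real} does not require $q\ge0$, so it remains available, as does \eqref{eq:opt}.

\begin{lemma}\label{lem:step}
Let $S$ be a monotone index.
\begin{enumerate}
\item[(a)] If $\delta<\delta'$, $q\in\partial U_\delta(r)$, $q'\in\partial U_{\delta'}(r')$ and $q\cdot(r'-r)<0<q'\cdot(r'-r)$, then $S(r)\ge S(r')$.
\item[(b)] If $0<\delta<\delta'$ and the vectors $p$, $\nabla U_\delta(r)$, $\nabla U_{\delta'}(r)$ exist and are linearly independent, then $S$ is constant on a neighborhood of $r$ in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Proposition \ref{prop:real} with $J=\{\delta,\delta'\}$ and \eqref{eq:opt}.

For (b), choose $z$ with $p\cdot z=-1$, $\nabla U_\delta(r)\cdot z=1$ and $\nabla U_{\delta'}(r)\cdot z=-1$. Supergradients at points near $r$ are close to the gradient at $r$. So we can fix $\tau>0$ and $q\in\partial U_\delta(r+\tau z)$ with $q\cdot z>0$. Let $r^1,r^2$ be sufficiently close to $r$. Part (a) with parameters $0<\delta$ gives $S(r^1)\ge S(r+\tau z)$. With parameters $\delta<\delta'$ it gives $S(r+\tau z)\ge S(r^2)$. Exchanging $r^1$ and $r^2$ shows that $S(r^1)=S(r^2)$.
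\end{proof}

\subsection{Divergence penalties}

\begin{theorem}\label{thm:noindex}
Suppose Assumption \ref{ass:phi} holds and $m\ge4$. Every monotone index for the model \eqref{eq:U} takes a single value on the nonconstant profiles.
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of profiles with at least three distinct values, and let $r\in\Omega$. As $\delta\downarrow0$,
\[
q_i(\delta,r)/p_i-1=-\delta\,(r_i-p\cdot r)/\phi''(1)+o(\delta);
\]
see \cite[Appendix F]{GKL}. As $\delta'\to\infty$, comparison with fixed positive vectors $q$ in \eqref{eq:U} gives $q(\delta',r)\cdot r\to\min_ir_i$. Hence $q_i(\delta',r)/p_i-1\to-1$ whenever $r_i$ is not minimal. Two such coordinates have different values of $r_i$, so $q(\delta,r)-p$ and $q(\delta',r)-p$ are linearly independent for small $\delta$ and large $\delta'$. Both have coordinate sum zero, so they are also independent of $p$.

By Lemma \ref{lem:step}(b), $S$ is locally constant on $\Omega$. The complement of $\Omega$ is a finite union of two-dimensional subspaces. As $m\ge4$, the set $\Omega$ is connected and $S$ is constant on it.

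If $r$ has exactly two values, then $q(1,r)\ne p$. Choose $z$ with distinct entries and $p\cdot z<0<q(1,r)\cdot z$. For small $\tau>0$ we have $r\pm\tau z\in\Omega$, and Lemma \ref{lem:step}(a) with parameters $0<1$ gives $S(r-\tau z)\ge S(r)\ge S(r+\tau z)$.
\end{proof}

\subsection{Uncertainty sets}

Now let $\cY$ be any compact metric space. We consider constrained models indexed by a radius $\epsilon\in I$, where $0\in I\subset[0,\infty)$ and $I\neq\{0\}$.

\begin{assumption}\label{ass:sets}
The sets $\cU_\epsilon$ are weakly closed convex sets of probability measures on $\cY$, nondecreasing in $\epsilon$, with $\cU_0=\{\PP\}$. For $\epsilon>0$, the set $\cU_\epsilon$ is not contained in a line.
\end{assumption}

The objective is $U_\epsilon(r)=\min_{\QQ\in\cU_\epsilon}\E_\QQ[r]$. A \emph{spread} is a nonnegative sublinear function on $C(\cY)$ that is unchanged by adding constants and is not identically zero. An example is $D_\epsilon=\E_\PP-U_\epsilon$ for $\epsilon>0$.

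\begin{lemma}\label{lem:prop}
Let $S,D$ be nonnegative sublinear functions on $V$, and suppose that $D$ dominates two linearly independent linear functionals $\ell_1,\ell_2$. If $\nabla S$ and $\nabla D$ are linearly dependent wherever both exist, then $S=\theta D$ for a constant $\theta\ge0$.
\end{lemma}

\begin{proof}
On $O=\{D>0\}$, Euler's identity gives $\nabla D\neq0$ and $\nabla S=(S/D)\nabla D$ almost everywhere. The locally Lipschitz function $S/D$ thus has zero gradient almost everywhere, and is locally constant on $O$.

The set $O$ is the union of the half-spaces $\{\ell>0\}$ over nonzero linear $\ell\le D$. Each of these meets $\{\ell_1>0\}$ or $\{\ell_2>0\}$, and these two meet each other. So $O$ is connected and $S=\theta D$ on its closure.

If $D(r)=0$, take $z$ with $\ell_1(z)>0>\ell_2(z)$. The line $r+\R z$ meets $\{D=0\}$ in a compact segment whose endpoints lie in the closure of $O$. There $S$ vanishes, so $S(r)=0$ by convexity.
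\end{proof}

\begin{theorem}\label{thm:rigid}
Under Assumption \ref{ass:sets} the following are equivalent.
\begin{enumerate}
\item[(i)] For every problem, the nominal mean of the robust solution is nonincreasing in $\epsilon$.
\item[(ii)] There is a spread $S$ such that, for every problem and every $\epsilon$, the robust solution is Pareto optimal for maximizing the mean and minimizing $S$.
\item[(iii)] For all $0<\epsilon<\epsilon'$ there is $\theta\in(0,1]$ with $\cU_\epsilon=(1-\theta)\PP+\theta\,\cU_{\epsilon'}$.
\end{enumerate}
If $\cY$ is finite and $p>0$, they are also equivalent to the existence of a monotone index that is not constant on any nonempty open set. In that setting the variance is monotone if and only if each $\cU_\epsilon$ is a full ellipsoid
\begin{equation}\label{eq:ell}
\Big\{q\in\R^m:\ q\cdot\one=1,\ \sum_i\frac{(q_i-p_i)^2}{p_i}\le\theta_\epsilon^2\Big\},\qquad\theta_\epsilon^2\le\min_i\frac{p_i}{1-p_i}.
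\end{equation}
\end{theorem}

\begin{proof}
By the separation theorem, (iii) says that $D_\epsilon=\theta_\epsilon D$ for one spread $D$ and nondecreasing numbers $\theta_\epsilon$, which are positive for $\epsilon>0$.

Assume (iii). Each solution is the unique maximizer of $\E_\PP-\theta_\epsilon D$, so it is Pareto optimal and (ii) holds. Let $r,r'$ be the optimal profiles for $\theta_\epsilon<\theta_{\epsilon'}$. Optimality gives
\[
\theta_\epsilon\big(D(r)-D(r')\big)\le\E_\PP[r]-\E_\PP[r']\le\theta_{\epsilon'}\big(D(r)-D(r')\big).
\]
Hence both $D$ and the mean are monotone, and (i) holds.

For the converses fix $\epsilon>0$. By Assumption \ref{ass:sets}, once $V$ contains two suitable functions, $D_\epsilon$ dominates two independent functionals on $V$ of the form $\E_\PP-\E_\QQ$. We consider only such $V$.

Assume (i) and let $\epsilon'>\epsilon$. The mean is not constant on any nonempty open subset of $V$. By Lemma \ref{lem:step}(b), the vectors $p,\nabla U_\epsilon,\nabla U_{\epsilon'}$ are dependent wherever they exist. All three have coordinate sum one, so $\nabla D_\epsilon$ and $\nabla D_{\epsilon'}$ are dependent. Lemma \ref{lem:prop} gives $D_\epsilon=\theta D_{\epsilon'}$ on $V$, with $0<\theta\le1$. The constant cannot change when $V$ is enlarged, so the identity holds on $C(\cY)$. This is (iii). For finite $\cY$, the same argument with $V=\R^m$ applies to any monotone index that is nowhere locally constant.

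Assume (ii), and take $V$ large enough that $S$ is not zero on it. Suppose $\nabla S(r)$ and $\nabla D_\epsilon(r)$ exist and are independent, and put $q=\nabla U_\epsilon(r)$. Choose $z$ with $\nabla S(r)\cdot z<0<\nabla D_\epsilon(r)\cdot z$. Adding a multiple of $\one$, we can arrange $q\cdot z=0$, and then $p\cdot z>0$. Proposition \ref{prop:real} with a one-point set $J$ gives a problem whose optimal profile at radius $\epsilon$ is $r$. At the solution, the derivative of the map \eqref{eq:form} from decisions to profiles has range $q^\perp$, which contains $z$. A small change in the decision therefore raises the mean and lowers $S$, contradicting (ii). By Lemma \ref{lem:prop}, $S$ is a positive multiple of $D_\epsilon$ on $V$, and hence on $C(\cY)$. As $\epsilon>0$ was arbitrary, (iii) follows.

Finally, let $\cY$ be finite and let $S$ be the standard deviation. It dominates two independent functionals, since Assumption \ref{ass:sets} forces $m\ge3$. Suppose $S$ is monotone. If $\nabla S(r)$ and $\nabla D_\epsilon(r)$ were independent, we could choose $z$ with $p\cdot z<0<\nabla U_\epsilon(r)\cdot z$ and $\nabla S(r)\cdot z>0$. This contradicts Lemma \ref{lem:step}(a) for the profiles $r$ and $r+\tau z$ with $\tau$ small. So $D_\epsilon=\theta_\epsilon S$ by Lemma \ref{lem:prop}, which identifies $\cU_\epsilon$ as the ellipsoid in \eqref{eq:ell}. The least value of $q_i$ on it is $p_i-\theta_\epsilon\sqrt{p_i(1-p_i)}$, which gives the bound on $\theta_\epsilon$. Conversely, these ellipsoids satisfy (iii) with $D=S$.
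\end{proof}

Let $\mathcal P(\cY)$ denote the set of all probability measures on $\cY$.

\begin{corollary}\label{cor:huber}
Suppose Assumption \ref{ass:sets} holds and $\bigcup_\epsilon\cU_\epsilon$ is weakly dense in $\mathcal P(\cY)$. The nominal mean is nonincreasing in $\epsilon$ for every problem if and only if the sets are contamination sets,
\[
\cU_\epsilon=(1-\theta_\epsilon)\PP+\theta_\epsilon\mathcal P(\cY).
\]
\end{corollary}

\begin{proof}
Contamination sets satisfy (iii). Conversely, if all $D_\epsilon$ are multiples of one spread $D$, then so is $\sup_\epsilon D_\epsilon(r)=\E_\PP[r]-\min r$.
\end{proof}

\section{Implications for calibration}\label{sec:cal}

The calibration method of \cite{GKL} uses the out-of-sample frontier $(\mu_n,v_n)$. This is the mean and variance of $f(x_n(\delta),Y_{n+1})$, where $x_n(\delta)$ is the robust solution for the empirical distribution of $n$ samples and $Y_{n+1}$ is a fresh sample. Algorithm 1 of \cite{GKL} estimates it by the bootstrap.

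\begin{corollary}
For each pair $(\mu,v)$ as in Theorem \ref{thm:main}{\rm(ii)}, there is a relative entropy problem with four scenarios whose out-of-sample frontier converges to $(\mu,v)$ uniformly on $[0,b]$ as $n\to\infty$. Its bootstrap frontier does so in probability.
\end{corollary}

\begin{proof}
Take the problem from Theorem \ref{thm:main}(iii). The objective $-\delta^{-1}\log\sum_i\tilde p_ie^{-\delta f(x,i)}$, extended to $\delta=0$, is jointly continuous in $(x,\delta,\tilde p)$ and uniformly strongly concave in $x$. Its maximizer is thus bounded and uniformly continuous for $\delta\in[0,b]$ and $\tilde p$ in the closed simplex. The empirical and bootstrap distributions converge to $p$ in probability, and bounded convergence gives both claims.
\end{proof}

The sample size needed may be very large, because two of the scenarios are rare. The corollary shows that an irregular frontier need not be an estimation error that more data will remove.

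The search for $\delta$ has no general structure either. Fix a weight $\omega>0$ and any nonempty compact set $Z\subset(0,b]$. Choose a smooth $h$ on $[0,b]$ whose set of maximizers is $Z$, with $h'(0)=2\omega$. Put $\mu(\delta)=-\delta^2/2$ and $v=C+(\mu-h)/\omega$ with $C$ large. By Theorem \ref{thm:main} this pair is a frontier, and the maximizers of $\mu-\omega v$ on $[0,b]$ are exactly the points of $Z$.

\section{Examples}\label{sec:ex}

\subsection{Example 1: Divergence and CVaR sets}

Let $m\ge3$. Contamination sets are positively scaled copies of the simplex. Small $\phi$-divergence balls under Assumption \ref{ass:phi} are strictly convex, and small total variation balls are centrally symmetric. Small CVaR sets $\{q\le(1+\epsilon)p\}$ are reflected copies of the simplex. By Corollary \ref{cor:huber}, each of these families admits a problem in which enlarging the set raises the nominal mean.

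For the uniform distribution on $n$ data points, \eqref{eq:ell} shows that the variance is guaranteed to be monotone only for $\chi^2$ balls, and only up to radius $1/(n-1)$.

\subsection{Example 2: Wasserstein balls}

Let $\PP$ be an empirical distribution on a convex body. Every Wasserstein ball of positive radius contains measures singular to $\PP$. The only contamination set with this property is $\mathcal P(\cY)$, so monotonicity fails here too.

One can restore it by fixing a ball and varying its weight in a mixture with $\PP$, as in \cite{TS}. Theorem \ref{thm:rigid} shows that every monotone family containing that ball consists of its dilations.

\section{Conclusions}\label{sec:concl}

For relative entropy, the expansion at $\delta=0$ found by Gotoh, Kim and Lim and two evident inequalities describe all nondegenerate frontiers. A trade-off that is ordered for every problem requires uncertainty sets that grow by dilation. The regular frontiers seen in applications therefore depend on features of those problems beyond concavity.

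Our constructions tailor the cost function to the curve, so they do not describe the frontiers of a fixed reward function. For divergences other than relative entropy we have described the shapes of arcs, but not the set of complete frontiers.

\appendix

\section{Proof of Proposition \ref{prop:real}}\label{app:real}

Write $K(t,s)=q(t)\cdot(r(t)-r(s))$. If $J$ is finite, put $J'=J$. If $J$ is an interval of positive length, \eqref{eq:support} forces $q\cdot\dot r=0$ on $J$. Extend $r$ and $q$ smoothly past the endpoints, keeping $q\cdot\one=1$, and subtract $(\int_{t_0}^tq\cdot\dot r)\one$ from $r(t)$, where $t_0\in J$. This leaves $r$ unchanged on $J$ and makes $q\cdot\dot r=0$ everywhere. Then $K$ and $\partial_sK$ vanish on the diagonal, so $K/(t-s)^2$ extends continuously. Hence $K\ge\eta(t-s)^2/2$ on $J'\times J'$, for a compact interval $J'$ that contains $J$ in its interior.

Put $x_i(t)=r_i(t)-r_m(t)$ and $\hat q_i(t)=q_i(t)$ for $i<m$. Choose $\lambda>0$ with $\lambda|x(s)-x(t)|^2\le\eta(t-s)^2/2$ on $J'\times J'$. Define
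\[
\ell_t(x)=-r_m(t)+\hat q(t)\cdot\big(x-x(t)\big)+\frac\lambda2|x-x(t)|^2,\qquad c_0=\max_{t\in J'}\ell_t.
\]
The function $c_0$ is $\lambda$-strongly convex, and
\[
\ell_t(x(s))=-r_m(s)-K(t,s)+\frac\lambda2|x(s)-x(t)|^2\le-r_m(s)-\frac\eta4(t-s)^2,
\]
with equality at $t=s$. For $s\in J$, the maximum defining $c_0(x(s))$ is thus attained only at $t=s$. In the interval case this maximum is interior and nondegenerate. In either case $c_0$ is smooth near $x(s)$, in the interval case by the implicit function theorem. Moreover, $c_0(x(s))=-r_m(s)$ and $\nabla c_0(x(s))=\hat q(s)$.

Let $\chi$ be a smooth cutoff, equal to one near $x(J)$ and compactly supported in an open set where $c_0$ is smooth. Let $c_\tau$ be a mollification of $c_0$ at scale $\tau$. It is smooth and $\lambda$-strongly convex, and $\chi\,(c_0-c_\tau)\to0$ in $C^2$ as $\tau\to0$. For small $\tau$, the function $c=c_\tau+\chi\,(c_0-c_\tau)$ is therefore smooth and strongly convex, and it equals $c_0$ near $x(J)$. It follows that $f(x(t),\cdot)=r(t)$, and that $\sum_iq_i(t)f(x,i)=\hat q(t)\cdot x-c(x)$ is maximized at $x(t)$. \qed

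\section{Proof of Theorem \ref{thm:main}: The construction}\label{app:main}

Assume (ii). Put $M=v+\mu^2$ and $\kappa=-\mu''(0)>0$. The conditions at $0$ say that
\begin{equation}\label{eq:jet}
M'(0)=-2\kappa,\qquad \mu'(t)-tM'(t)/2=O(t^2).
\end{equation}
Write $e^u=1+u+u^2G(u)$. The function $G$ is smooth, and $G(u)\ge1/2$ for $u\ge0$.

\subsection*{Step 1: Three scenarios and a one-sided inequality}

For large $N$, put
\[
\bar p_3=N^{-5/2},\qquad\bar p_1=\bar p_2=\frac{1-\bar p_3}2,\qquad\bar r_3(t)=-N(1+t),
\]
\[
\bar r_{1,2}=\alpha_1\pm\sqrt{\alpha_2-\alpha_1^2},\qquad
\alpha_1=\frac{\mu-\bar p_3\bar r_3}{1-\bar p_3},\qquad
\alpha_2=\frac{M-\bar p_3\bar r_3^2}{1-\bar p_3}.
\]
Since $v>0$, the functions $\bar r_{1,2}$ are smooth for large $N$ and converge to $\mu\pm\sqrt v$ in $C^1[0,b]$. The first two moments of $\bar r(t)$ under $\bar p$ are $\mu(t)$ and $M(t)$. Let $\bar w_i(t)=\bar p_ie^{-t\bar r_i(t)}$. We claim that for large $N$
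\begin{equation}\label{eq:oneside}
\bar K(t,s):=\bar w(t)\cdot\big(\bar r(t)-\bar r(s)\big)>t^2(s-t),\qquad0\le t<s\le b.
\end{equation}

In the proof of this claim, constants do not depend on $N$. With $\Delta_i=\bar r_i(t)-\bar r_i(s)$,
\[
\bar K(t,s)=\mu(t)-\mu(s)-\frac t2\big(M(t)-M(s)\big)-\frac t2\sum_i\bar p_i\Delta_i^2
+t^2\sum_i\bar p_i\,\bar r_i(t)^2\,G(-t\bar r_i(t))\,\Delta_i.
\]
The first sum is at most $C(s-t)^2$, because $\bar p_3N^2\le1$. In the second sum, the term $i=3$ is at least $\sqrt N(s-t)/2$ and the other terms are at least $-C(s-t)$. Thus
\[
\bar K(t,s)\ge\Phi(t,s)+\Big(\frac{\sqrt N}2-C\Big)t^2(s-t),
\]
where
\[
\Phi(t,s)=\int_t^s\Big(\frac t2M'(u)-\mu'(u)\Big)du-Ct(s-t)^2
\]
does not depend on $N$. It suffices to find a constant $C'$ with $\Phi(t,s)>-C't^2(s-t)$ for all $t<s$.

By \eqref{eq:jet} the integrand is $-(u-t)M'(u)/2+O(u^2)$, and $u^2\le2t^2+2(u-t)^2$. So there is $a_0\in(0,b)$ such that
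\[
\Phi(t,s)\ge\frac\kappa8(s-t)^2-Ct^2(s-t)\qquad\text{for }s\le a_0.
\]
Next, $\Phi(0,s)=\mu(0)-\mu(s)>0$ for $s>0$. By compactness there is $a_1>0$ with $\Phi(t,s)>0$ whenever $t\le a_1$ and $s\ge a_0$. Finally, for $t\ge a_1$ we have $\Phi(t,s)\ge-C(s-t)\ge-Ca_1^{-2}t^2(s-t)$. This proves \eqref{eq:oneside}.

Fix $N$ so large that \eqref{eq:oneside} holds and $\bar r_1>\bar r_2>\bar r_3$. From now on constants may depend on $N$. Define the slack
\[
\sigma(t)=-\bar w(t)\cdot\dot{\bar r}(t).
\]
For $\rho\in\R^3$, let $A(t,\rho)$ be the matrix whose $i$th column is $\bar p_i\,(1,\ \rho_i,\ \rho_i^2G(-t\rho_i))^\top$. The function $z\mapsto z^2G(-tz)$ has second derivative $e^{-tz}>0$. So $A$ is invertible whenever the $\rho_i$ are distinct, including at $t=0$. Note that $(1,-t,t^2)A(t,\rho)$ has entries $\bar p_ie^{-t\rho_i}$. The smooth vector $h=A(t,\bar r)\dot{\bar r}$ therefore satisfies
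\begin{equation}\label{eq:h}
h_1=\mu',\qquad h_2=M'/2,\qquad h_1-th_2+t^2h_3=-\sigma.
\end{equation}
Dividing \eqref{eq:oneside} by $s-t$ and letting $s\downarrow t$ gives a lower bound on $\sigma$. Equations \eqref{eq:jet} and \eqref{eq:h} give an upper bound:
\begin{equation}\label{eq:sigma}
t^2\le\sigma(t)\le Ct^2.
\end{equation}
In particular $\sigma(t)/t^2$ is smooth on $[0,b]$.

\subsection*{Step 2: A fourth scenario absorbs the slack}

Let $L$ be large. Constants below do not depend on $L$. Put $p_4=L^{-5/2}$ and $p_i=(1-p_4)\bar p_i$ for $i\le3$, and write $w_i(t)=p_ie^{-tr_i(t)}$. Define $r_4$ by
\[
p_4\dot r_4=\sigma(t)e^{tr_4},\qquad r_4(0)=-L.
\]
While $r_4\le-L+1$ we have $0\le\dot r_4\le CL^{5/2}t^2e^{-tL}$, and the integral of this bound is $O(L^{-1/2})$. So for large $L$ the solution exists on $[0,b]$ and stays in $[-L,-L+1]$. The same bound gives $t\dot r_4=O(L^{-1/2})$. Hence
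\begin{equation}\label{eq:w4}
w_4\dot r_4=\sigma,\qquad\frac d{dt}\log w_4=-r_4-t\dot r_4\ge\frac L2.
\end{equation}

Define $\rho=(r_1,r_2,r_3)$ by
\begin{equation}\label{eq:ode}
(1-p_4)\,A(t,\rho)\,\dot\rho=h(t)-\sigma(t)e^{tr_4}\Big(1,\ r_4,\ \frac{tr_4-1}{t^2}\Big)^{\!\top}.
\end{equation}
As initial data take $r_3(0)=\bar r_3(0)$, and choose $r_1(0)>r_2(0)$ so that $r(0)$ has moments $\mu(0)$ and $M(0)$ under $p$. Since $p_4L^2\to0$, this is possible for large $L$, and $\rho(0)\to\bar r(0)$.

By \eqref{eq:sigma}, the last term of \eqref{eq:ode} is smooth and has norm at most $C(1+tL)e^{-tL}$. It is thus uniformly bounded and tends to zero in $L^1[0,b]$. Apply Gronwall's inequality in a compact tube around the graph of $\bar r$ in which the three coordinates stay distinct. It shows that, for large $L$, \eqref{eq:ode} has a smooth solution on $[0,b]$ with
\begin{equation}\label{eq:conv}
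\rho\to\bar r\ \text{ uniformly as }L\to\infty,\qquad|\dot\rho|\le C.
\end{equation}

The first two rows of \eqref{eq:ode} say that $\sum_{i\le4}p_i\dot r_i=\mu'$ and $\sum_{i\le4}p_ir_i\dot r_i=M'/2$. So $r(t)$ has mean $\mu(t)$ and variance $v(t)$ exactly. Multiplying \eqref{eq:ode} by $(1,-t,t^2)$ gives $\sum_{i\le3}w_i\dot r_i=-\sigma$. With \eqref{eq:w4}, this shows that $w\cdot\dot r=0$.

\subsection*{Step 3: The two-sided inequality}

Since $q(t,r(t))=w(t)/(w(t)\cdot\one)$, it remains to show for one large $L$ that $K(t,s)=w(t)\cdot(r(t)-r(s))$ is at least a positive multiple of $(t-s)^2$. Because $w\cdot\dot r=0$, we can write $K=K_3+K_4$, where
\[
K_3=\int_s^t\!\int_u^t\sum_{i\le3}\dot w_i(\tau)\,\dot r_i(u)\,d\tau\,du,\qquad
K_4=\int_s^t\sigma(u)\Big(\frac{w_4(t)}{w_4(u)}-1\Big)du.
\]
By \eqref{eq:conv} there is $C_1$, independent of $L$, with $|K_3|\le C_1(t-s)^2$. Since $w_4$ is increasing, $K_4\ge0$ for either order of $s$ and $t$. There are four cases.

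\smallskip\noindent{\it Both points are near zero.}
For $i\le3$, \eqref{eq:conv} gives $\dot w_i(\tau)=-p_ir_i(u)+O(\tau+u)$. Also $|\sigma(u)r_4(u)e^{ur_4(u)}|\le Cu^2Le^{-uL}\le Cu$. The second row of \eqref{eq:ode} then gives
\[
\sum_{i\le3}\dot w_i(\tau)\,\dot r_i(u)=-M'(u)/2+O(\tau+u)=\kappa+O(\tau+u),
\]
uniformly in $L$. So there is $a\in(0,b)$, independent of $L$, with $K\ge K_3\ge\kappa(t-s)^2/4$ for $s,t\le a$. Fix $\zeta\in(0,a/2]$ with $a^2/(16\zeta)\ge C_1+1$.

\smallskip\noindent{\it The case $s<t$ and $t\ge a$.}
By \eqref{eq:w4}, $w_4(t)/w_4(u)-1\ge L(t-u)/2$ for $u\le t$. By \eqref{eq:sigma}, $\sigma\ge a^2/4$ on $[(s+t)/2,t]$. Hence $K_4\ge a^2L(t-s)^2/64$, and $K\ge(t-s)^2$ for large $L$.

\smallskip\noindent{\it The case $0<s-t\le\zeta$ and $s\ge a$.}
Here $\sigma\ge a^2/4$ on $[t,s]$. Take $L$ so large that $e^{-L\zeta/2}\le1/2$. For $u\in[t,s]$, \eqref{eq:w4} and concavity give
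\[
1-\frac{w_4(t)}{w_4(u)}\ge1-e^{-L(u-t)/2}\ge\frac{u-t}{2\zeta}.
\]
Thus $K_4\ge a^2(s-t)^2/(16\zeta)$, and again $K\ge(t-s)^2$.

\smallskip\noindent{\it The case $s-t\ge\zeta$.}
We have
\[
K(t,s)=\sum_{i\le3}w_i(t)\big(r_i(t)-r_i(s)\big)-\int_t^s\sigma(u)\frac{w_4(t)}{w_4(u)}\,du.
\]
The integral is $O(1/L)$ by \eqref{eq:w4}, and the sum converges uniformly to $\bar K(t,s)$ by \eqref{eq:conv}. By \eqref{eq:oneside}, $\bar K$ has a positive minimum on this compact set of pairs. So does $K$ for large $L$.

\smallskip
These cases cover all $s\ne t$, and \eqref{eq:support} follows. \qed

\section{Proof of Lemma \ref{lem:ind}}\label{app:ind}

Since $q(\delta,r)$ depends only on $\delta r$, it suffices to prove the claim for one value of $\delta_0$. Put $z_i=q_i/p_i$. The optimality conditions for \eqref{eq:U} say that, for some multiplier $\nu$, we have $\phi'(z_i)=\nu-\delta r_i$ when $z_i>0$, and $\nu-\delta r_i\le\phi'(0+)$ when $z_i=0$.

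Suppose first that $\phi'(0+)$ is finite. Choose $z_1>z_2>0$ with $p_1z_1+p_2z_2=1$. Take $\delta=1$, $\nu=0$, $r_i=-\phi'(z_i)$ for $i=1,2$, and $r_4>r_3>-\phi'(0+)$. Near this point $q_3=q_4=0$, and $q$ is smooth by the implicit function theorem. We have $\partial_\delta q\ne0$, because $\phi'(z_1)-\phi'(z_2)=\delta(r_2-r_1)$. In a vanishing linear combination of the four vectors, the last two coordinates force the coefficients of $p$ and $p\circ r$ to be zero. Summing the coordinates then eliminates $q$, and independence follows.

Now suppose that $\phi'(0+)=-\infty$. Then $q$ is positive and smooth for all $\delta>0$ and all $r$. Assume that the four vectors are dependent for all $\delta>0$ and all $r$ in a small closed ball $B$ around $(0,1,2,3)$. As $\delta\to\infty$, $q(\delta,r)\to e_1=(1,0,0,0)$ uniformly on $B$, and $e_1\notin W_r:=\mathrm{span}(p,p\circ r)$. So there is $T$ such that the image of $q(\delta,r)$ in $\R^4/W_r$ is nonzero for all $\delta\ge T$ and $r\in B$.

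By assumption this image is parallel to its derivative in $\delta$. Its direction is thus constant on $[T,\infty)$, and equals that of the image of $e_1$. Hence $q\in W_r+\R e_1$, which means that $z_i$ is an affine function of $r_i$ for $i=2,3,4$. So is $\phi'(z_i)=\nu-\delta r_i$. The three distinct points $(z_i,\phi'(z_i))$, $i=2,3,4$, are therefore collinear.

Fix $\delta\ge T$ and $r=(0,1,2,3)$. Vary $z_2$ slightly, keep $z_3$ and $z_4$ fixed, and adjust $z_1$ to preserve $p\cdot z=1$. The new ratios are optimal for the profile with entries $(\nu-\phi'(z_i))/\delta$, which lies in $B$. Collinearity now shows that $\phi'$ is affine near $z_2$. As $\delta$ runs over $[T,\infty)$, $z_2$ tends continuously to zero. So $\phi'$ is affine on an interval $(0,\bar z)$, which contradicts $\phi'(0+)=-\infty$. \qed

\end{document}
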